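# Invariance entropy of controllable polynomial systems is uncomputable already in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariance entropy is the critical data rate for keeping a control system in a compact set over a digital channel. Tomar, Kawan and Zamani computed upper bounds for it from finite abstractions and left open how far these are from the true value. We answer this question for deterministic discrete-time systems on a cube that are polynomial with rational coefficients, invertible, and steerable in one step by polynomial feedback. With optimally chosen partitions, the bounds converge to the entropy. However, the entropies of planar systems in this class are exactly the nonnegative upper semicomputable numbers, and no algorithm distinguishes entropy zero from entropy one. Hence no general method provides convergent lower bounds or convergent error estimates. The examples are cooperative, whereas the entropy is computable for the scalar systems and the strictly cooperative planar systems in the class. We also realize every nonnegative upper semicomputable number by a rational polynomial differential equation with additive control in dimension 19.

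## 1. Introduction

A controller that receives its measurements over a digital channel can keep a plant in a prescribed set only if the channel is fast enough. For linear plants, under standard assumptions, the critical rate can be read off from the unstable eigenvalues. For nonlinear plants it is the *invariance entropy* (IE) [2, 3], which is defined by an infinite sequence of covering problems. To use this notion in design, one must be able to evaluate it.

Tomar, Kawan and Zamani [1] gave the first numerical method for this purpose. They build an invariant partition from a finite abstraction and bound its entropy by means of a labeled graph. They note that they cannot quantify the gap between their bounds and the IE, and they list the computation of lower bounds among their open problems.

In this paper, we determine how far such computations can go for a class of deterministic systems that we call *regular*. These systems are polynomial with rational coefficients and invertible, and a polynomial feedback steers any point of the cube $Q=[0,1]^d$ to any other in one step. Our results are as follows.

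1. For regular systems, the bounds of [1], optimized over the partitions available on a grid, converge to the IE as the grid is refined and the horizon grows (Theorem 1).
2. For regular systems that are scalar, or planar with positive Jacobian entries, there are also convergent lower bounds (Theorem 2).
3. The IEs of regular planar systems are exactly the nonnegative numbers that can be approximated from above by an algorithm. All of them occur with nonnegative Jacobian entries (Theorem 3, the main result).
4. All these numbers also occur for rational polynomial systems $\dot x=g(x)+Eu$ in $\mathbb R^{19}$ (Theorem 4).

Thus the one-sided nature of the method in [1] is shared by every general algorithm. There is even a single planar system whose critical data rate is not a computable number.

The main obstacle is controllability. Undecidability proofs usually store a computation in the state, but here the controller can overwrite the state at will. We therefore let the controller perform the computation and let the derivative of the dynamics check it.

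**Brief literature review.** The theory of IE is presented in [4]. Formulas and estimates for hyperbolic sets are obtained in [5, 6], and failures of continuity for thin invariant sets in [10]. Uncertain systems are treated in [7], and the cycle-mean formula of [1] is extended in [8]. Small certified families of inputs are learned in [9], which again yields upper bounds. These works do not decide whether the IE is computable.

**Related work:** Topological entropy is uncomputable for piecewise affine maps [11]. The form of Theorem 3 is modeled on the characterization of the entropies of multidimensional shifts of finite type by Hochman and Meyerovitch [12]; see also [13]. Those results concern systems without inputs. Tsitsiklis and Blondel [14] showed that the lower spectral radius cannot be approximated, using vanishing products of singular matrices. Our systems are invertible and have a connected input set. We borrow the planar encoding of Turing machines from Moore [15]. The cancellation of expansion between two invariant directions is familiar from the discontinuity of the lower spectral radius [16]. Lemmas 1 and 2 adapt the standard periodic-orbit and volume estimates for IE [2, 4, 5].

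**Notation:** We write $\log$ for $\log_2$, $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. For a square matrix $J$ with singular values $\sigma_i$, we put $\Lambda(J):=\prod_i\max\{1,\sigma_i\}$, and $|J|_1$ is the sum of the absolute values of its entries. In dimension at most two,
$$\Lambda(J)\le\max\{1,|J|_1,|\det J|\}.\tag{1}$$
Inequalities between vectors or matrices are entrywise.

## 2. Background on invariance entropy and computability

Consider a system
$$\Sigma:\quad x_{t+1}=f(x_t,u_t),\qquad x_t\in\mathbb R^d,\ u_t\in U,$$
with transition map $\varphi(t,x,\omega)$, and let $Q=[0,1]^d$. A set $\mathcal S\subseteq U^n$ is *$(n,Q)$-spanning* if every $x\in Q$ has some $\omega\in\mathcal S$ with $\varphi(t,x,\omega)\in Q$ for $0\le t\le n$. With $r_{\rm inv}(n)$ the least size of such a set, the IE is
$$h_{\rm inv}(Q):=\lim_{n\to\infty}\frac1n\log r_{\rm inv}(n).$$

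We call $\Sigma$ **regular** if the following conditions hold.

- **(R1)** $f$ is polynomial with rational coefficients, and $U$ is a compact box with rational vertices.
- **(R2)** For each $u\in U$, the map $f(\cdot,u)$ is injective on $Q$ and has invertible derivative there.
- **(R3)** There is a polynomial map $\kappa:Q\times Q\to U$ with $f(x,\kappa(x,y))=y$.

The system is *cooperative* if all entries of $\partial_xf$ are nonnegative on $Q\times U$, and *strictly cooperative* if they are positive.

A trajectory $x_0,\dots,x_n$ with input $\omega$ is *interior* if all $x_t$ lie in $\operatorname{int}Q$. Its *length* is $n$ and its *Jacobian* is $\partial_x\varphi(n,x_0,\omega)$.

We use two facts from real algebraic geometry [17]. First, first-order sentences built from polynomial inequalities with rational coefficients are decidable (Tarski's theorem). Second, a semialgebraic map does not increase dimension, and lowers it by at most the largest dimension of a fibre.

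For $\omega\in U^n$, let $Z(\omega)$ be the set of initial states whose trajectory stays in $Q$ but is not interior. For a regular system, this is a finite union of semialgebraic sets, each mapped injectively into $\partial Q$ by some $\varphi(t,\cdot,\omega)$. Hence
$$\dim Z(\omega)\le d-1.\tag{2}$$

We next recall the bound of [1]. An *invariant partition* $(\mathcal A,\tau,G)$ consists of a finite partition $\mathcal A$ of $Q$ and words $G(A)\in U^\tau$ that keep each $A\in\mathcal A$ in $Q$ for $\tau$ steps. Let $\mathcal B$ be a finite refinement of $\mathcal A$. Draw an edge from one cell of $\mathcal B$ to another if the $\tau$-step closed-loop image of the first meets the second, and label each cell by the element of $\mathcal A$ containing it. The exponential growth rate $h(\mathcal B,\mathcal A)$ of the number of label sequences can be computed from this graph, and by [1, Sec. 3],
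$$h_{\rm inv}(Q)\le\frac1\tau h(\mathcal B,\mathcal A)\le\frac1\tau\log\#\mathcal A.\tag{3}$$

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. It is *computable* if an algorithm approximates it to any prescribed accuracy.

## 3. Upper bounds: convergence of finite abstractions

Let $\mathcal B_k$ be the standard partition of $Q$ into $2^{kd}$ cubes of side $2^{-k}$. Let $U_k$ be the grid obtained by dividing each edge of $U$ into $2^k$ equal parts. Define
$$H_k:=\min\frac1\tau h(\mathcal B_k,\mathcal A).$$
The minimum runs over all invariant partitions such that $\tau\le k$, $\mathcal B_k$ refines $\mathcal A$, and $G$ takes values in $U_k^\tau$; if there are none, $H_k:=\infty$. There are finitely many candidates, so $H_k$ can be computed by Tarski's theorem.

**Theorem 1.** *For every regular system, $H_k\ge h_{\rm inv}(Q)$ and $H_k\to h_{\rm inv}(Q)<\infty$. In particular, $h_{\rm inv}(Q)$ is upper semicomputable.*

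*Proof.* The inequality is (3). For convergence, we make spanning sets robust at the price of one extra step and a constant factor.

Let $Y=[\frac13,\frac23]^d$. For $x=p$, the map $y\mapsto f(x,\kappa(p,y))$ is the identity. By compactness, there is $\eta>0$ such that, whenever $x,p\in Q$ and $|x-p|\le\eta$, this map sends $Y$ into $\operatorname{int}Q$ and its derivative on $Y$ is within $1/2$ of the identity. It is then injective on $Y$. Fix a finite $\eta$-net $\Pi\subset Q$. We get $r_{\rm inv}(1)\le\#\Pi$, so the IE is finite.

Let $\mathcal S$ be a minimal $(n,Q)$-spanning set and $Z=\bigcup_{\omega\in\mathcal S}Z(\omega)$. For $p\in\Pi$, consider
$$\{(x,y_0,\dots,y_d)\in Q\times Y^{d+1}:\ |x-p|\le\eta,\ f(x,\kappa(p,y_j))\in Z\text{ for all }j\}.$$
By (2) and injectivity, its dimension is at most $d+(d+1)(d-1)<d(d+1)$. Thus some tuple $(y_0^p,\dots,y_d^p)$ lies outside its projection to $Y^{d+1}$.

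Consequently, every $x\in Q$ is sent into $\operatorname{int}Q\setminus Z$ by one of the inputs $\kappa(p,y_j^p)$. Appending the words of $\mathcal S$ gives at most $(d+1)\,\#\Pi\,r_{\rm inv}(n)$ words, one of which keeps $x$ in $\operatorname{int}Q$ at times $1,\dots,n+1$.

By compactness, this holds with a uniform distance from $\partial Q$. For large $k$, every cell of $\mathcal B_k$ is therefore kept in $Q$ by one of these words rounded to $U_k$. Grouping the cells by their words and using (3),
$$\limsup_{k\to\infty}H_k\le\frac{\log\big((d+1)\,\#\Pi\,r_{\rm inv}(n)\big)}{n+1}.$$
Now let $n\to\infty$. ∎

We also need an upper bound in terms of a single trajectory. It rests on the following covering fact.

**(C)** For each $d\times d$ matrix $J$, the Euclidean unit ball contains a set of at most $(5d)^d\Lambda(J)$ points such that every $x$ in the ball satisfies $|J(x-p)|_2\le1/2$ for some $p$ in the set.

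To see this, use the right singular vectors as axes and divide $[-1,1]$ on the $i$-th axis into $\max\{1,\lceil4\sqrt d\,\sigma_i\rceil\}$ equal parts. Pick a point of the ball in each resulting box that meets it.

**Lemma 1.** *For every regular system there is a constant $C$ such that the Jacobian $J$ of any interior trajectory of length $n$ satisfies*
$$h_{\rm inv}(Q)\le\frac{\log\Lambda(J)+C}{n+1}.$$

*Proof.* Let $x_0,\dots,x_n$ be the trajectory and $\omega$ its input. Let $O$ be the Euclidean ball of radius $\varepsilon$ about $x_n$. For $x,p\in O$, put
$$F(x,p):=\varphi\big(n,f(x,\kappa(p,x_0)),\omega\big).$$
Then $F(p,p)=x_n$ and $\partial_xF(x_n,x_n)=JS$, where $S$ is a value of $\partial_xf$ on $Q\times U$. For small $\varepsilon$, all intermediate states lie in $Q$ and
$$|F(x,p)-x_n-JS(x-p)|_2\le\varepsilon/2.$$
By (C), at most $(5d)^d\Lambda(JS)$ words of length $n+1$ suffice to return all of $O$ to $O$. These words can be concatenated. Finitely many inputs $\kappa(p,x_n)$ bring all of $Q$ into $O$ in an initial step. Finally, $\Lambda(JS)\le L^d\Lambda(J)$, where $L\ge1$ bounds the operator norm of $\partial_xf$ on $Q\times U$. ∎

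## 4. Lower bounds: computable cases

**Theorem 2.** *There is an algorithm that computes $h_{\rm inv}(Q)$ to any prescribed accuracy for every regular system that is scalar, or planar and strictly cooperative.*

The proof uses a volume estimate that will be needed again in Section 5.

**Lemma 2.** *Let $\Sigma$ be regular, and either scalar or planar and cooperative. If $\max\{|J|_1,|\det J|\}\ge M>0$ for the Jacobian of every interior trajectory of length $n$, then $r_{\rm inv}(n)\ge M/5$.*

*Proof.* Fix $\omega\in U^n$, and let $\Omega$ be the set of initial states with interior trajectory. By (2), it suffices to show that $\Omega$ has volume at most $5/M$.

The part where $|\det J|\ge M$ is mapped injectively into $Q$, so its volume is at most $1/M$. This settles the scalar case.

In the planar case, each $f(\cdot,u)$ preserves order on $Q$. Hence $\Omega$ meets each line $t\mapsto(t,t+\sigma)$, $|\sigma|\le1$, in an interval. On that interval, the sum of the coordinates of $\varphi(n,\cdot,\omega)$ takes values in $[0,2]$ and has derivative $|J|_1\ge0$. The parameters $t$ with $|J|_1\ge M$ thus have measure at most $2/M$. Integration over $\sigma$ gives $4/M$. ∎

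*Proof (of Theorem 2).* We can find a rational $c\in(0,1]$ such that $|J'J|_1\ge c|J'|_1|J|_1$ for all Jacobians of interior trajectories of positive length. For $d=1$, take $c=1$. For $d=2$, let $2c$ be a lower bound for the ratio of any two entries of $\partial_xf$. Each row sum of $J$ is then at least $c|J|_1$, which gives the inequality.

Let $\mathcal E_n\subset\mathbb R^2$ be the bounded set of pairs $(\log(c|J|_1),\log|\det J|)$ arising from interior trajectories of length $n$. Put
$$\mu_n(\eta):=\inf_{v\in\mathcal E_n}\big((1-\eta)v_1+\eta v_2\big),\qquad \ell_n:=\max\Big\{0,\max_{0\le\eta\le1}\mu_n(\eta)\Big\}.$$
Cutting an interior trajectory of length $kn$ into $k$ pieces shows that its Jacobian satisfies $\log\max\{|J|_1,|\det J|\}\ge k\mu_n(\eta)$. Lemma 2 gives $h_{\rm inv}(Q)\ge\ell_n/n$.

Conversely, the convex hull of $\mathcal E_n$ meets the open quadrant $\{v_1,v_2<\ell_n+1\}$, since otherwise a separating line would give some $\mu_n(\eta)\ge\ell_n+1$. Using rational weights, we obtain $k$ trajectories, possibly repeated, with
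$$\prod_{i=1}^k c|J_i|_1<2^{k(\ell_n+1)},\qquad\prod_{i=1}^k|\det J_i|<2^{k(\ell_n+1)}.$$
Join them by $k-1$ steering steps and apply (1) and Lemma 1. With $C'$ independent of $n$, we get
$$\frac{\ell_n}{n}\le h_{\rm inv}(Q)\le\frac{\ell_n+C'}{n+1}.$$

The function $\mu_n$ is continuous, and its values at rational $\eta$ can be computed by Tarski's theorem. We can therefore enumerate lower bounds with supremum $h_{\rm inv}(Q)$. Run this enumeration alongside that of Theorem 1 until the two are close enough. ∎

## 5. Uncomputability: discrete-time case

We now show that Theorem 2 fails as soon as one Jacobian entry is allowed to vanish.

**Theorem 3.** *A real number $h$ is the invariance entropy of a regular planar system if and only if it is nonnegative and upper semicomputable.*

*The system can be chosen cooperative, with $U\subset\mathbb R^7$ and with every $f(\cdot,u)$ a polynomial automorphism of $\mathbb R^2$. It can be computed from a program for any sequence of positive rationals with infimum $h$.*

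Necessity follows from Theorem 1. For sufficiency, we construct a system with two kinds of steps. *Idle* steps stretch the first coordinate and contract the second. *Work* steps do the opposite, and their determinant records the cost of a move of a Turing machine. The two effects cancel only if the lower left Jacobian entry is very small, and this entry measures the deviation from a correct computation.

### 5.1. A machine with prescribed mean cost

A *run* is a sequence of legal moves starting from the initial configuration on a blank tape.

**Lemma 3.** *Let $\beta\ge0$ be the infimum of a computable sequence of positive rationals $q_j$. One can construct an integer $K\ge2\beta$ and a nondeterministic one-tape Turing machine whose moves cost $0$ or $K$, such that:*

*(a) every run of length $k$ costs at least $\beta k$;*

*(b) for each $\varepsilon>0$, some infinite run has limiting mean cost at most $\beta+\varepsilon$.*

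*Proof.* We may assume that $(q_j)$ is nonincreasing. Take an integer $K\ge2q_1$.

The machine guesses $j$, computes integers $1\le n_1<n_2$ with $q_j/K=n_1/n_2$, and writes the word $\#1^{n_1-1}0^{n_2-n_1}\#$. It then shuttles between the two markers forever. It makes the first round trip in ordinary states and all later ones in two special states. A move is free if it is made in a special state while scanning $0$. All other moves cost $K$.

Each later round trip has $2n_2$ moves and costs $2n_1K=2n_2q_j$. This proves (b).

A run that reaches the special states consists of $T\ge2n_2$ moves of cost $K\ge2\beta$, some complete round trips, and fewer than $T$ further moves. The first part pays for itself and for the last part. In every other run, all moves cost $K$. This proves (a). ∎

Following [15], choose an odd base $B$ and assign distinct digits from $\{1,3,\dots,B-2\}$ to the states and tape symbols. The *code* of a configuration is a point of $[1/B,1-1/B]^2$. Its first coordinate lists the state and then the symbols to the left of the head, nearest first. Its second coordinate lists the scanned symbol and those to its right. The initial configuration has a rational code $\xi^*$.

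We may assume that the head moves at every step. An *instruction* is a transition together with the symbol to the left of the head. Number the instructions $1,\dots,m$, with costs $c_i$. Each replaces prefixes of lengths $(2,1)$ in the two coordinates by prefixes of lengths $(3,0)$ or $(1,2)$.

For $s\in Q$, let $P_i(s)$ and $P_i'(s)$ be the points obtained by putting the old and the new prefixes in front of the expansion of $s$. These are rational affine maps of $Q$ into itself, and
$$|P_i'(s)-P_i'(\tilde s)|\le B\,|P_i(s)-P_i(\tilde s)|.\tag{4}$$
Since distinct digits differ by at least $2$, instruction $i$ applies to every code at distance less than $B^{-2}$ from $P_i(Q)$.

We add an instruction $0$ with $P_0=P_0'\equiv\xi^*$ and $c_0=K$. Put $\eta_0:=B^{-2}/4$.

**Lemma 4.** *Let $\varepsilon_j=\eta_0(2B)^{j-k+1}$. Suppose that points $x_0,\dots,x_k$, instructions $i_j\in\{0,\dots,m\}$ and points $s_j\in Q$ satisfy $|x_0-\xi^*|\le\varepsilon_0$ and*
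$$|x_j-P_{i_j}(s_j)|\le\varepsilon_j,\qquad|x_{j+1}-P'_{i_j}(s_j)|\le\varepsilon_j\qquad(0\le j<k).$$
*Then $\sum_{j<k}c_{i_j}\ge\beta k$.*

*Proof.* We construct codes $\xi^j$ with $\xi^0=\xi^*$ and $|x_j-\xi^j|\le2\varepsilon_j$. If $i_j=0$, take $\xi^{j+1}=\xi^*$.

Otherwise, $|\xi^j-P_{i_j}(s_j)|\le3\varepsilon_j<B^{-2}$, so instruction $i_j$ applies to $\xi^j$. Let $\xi^{j+1}$ be the result. By (4),
$$|x_{j+1}-\xi^{j+1}|\le(3B+1)\varepsilon_j\le2\varepsilon_{j+1}.$$
The sequence $(i_j)$ thus consists of runs separated by zeros. Apply Lemma 3(a) and $c_0\ge\beta$. ∎

Let $\Delta(\theta):=\prod_{i=0}^m(\theta-i)$. By Lagrange interpolation in $\theta$, choose rational polynomial maps $P,P'$ with $P(i,s)=P_i(s)$ and $P'(i,s)=P_i'(s)$.

### 5.2. The system

Given $h$, apply Section 5.1 with $\beta=2h$. Fix an integer $N\ge K$ with $2^N\ge(2B)^2$, and set
$$(a_0,b_0):=(2^N,2^{-N}),\qquad(a_i,b_i):=(2^{c_i-N},2^N)\quad(1\le i\le m).$$

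For $\theta\in[0,m]$, let $i(\theta)$ be a nearest integer. Then $|\theta-i(\theta)|\le2|\Delta(\theta)|$. There is a diagonal matrix $D(\theta)$ of rational polynomials with
$$D(i)=\operatorname{diag}(a_i,b_i),\qquad D(\theta)\ge D(i(\theta))\quad\text{on }[0,m].$$
Indeed, interpolate with zero derivative at the nodes and add a large multiple of $\Delta^2$ to each diagonal entry.

The input is $u=(p,q,s,\theta)\in U:=Q^3\times[0,m]$. With a large integer $\Gamma$, fixed in Lemma 5, define
$$\gamma:=\Gamma^2\big(\Delta(\theta)^2+|p-P(\theta,s)|_2^2+|q-P'(\theta,s)|_2^2\big),$$
$$\Psi_\gamma(z):=\big(z_1+z_2,\ z_2+(z_1+z_2)^3+\gamma(z_1+z_2)\big),$$
$$f(x,u):=q+\Gamma^{-1}D(\theta)\,\Psi_\gamma\big(\Psi_\gamma(\Gamma(x-p))\big).\tag{5}$$

The map $\Psi_\gamma$ is a composition of two shears, so each $f(\cdot,u)$ is a polynomial automorphism. Since $f(p,u)=q$, condition (R3) holds with $\kappa(x,y)=(x,y,0,0)$. Hence the system is regular.

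Write $z=\Gamma(x-p)$ and $z'=\Psi_\gamma(z)$, and put $y=z_1+z_2$ and $y'=z_1'+z_2'$. We have
$$\partial_z\Psi_\gamma(z)=\begin{pmatrix}1&1\\3y^2+\gamma&1+3y^2+\gamma\end{pmatrix}.$$
Define the *defect* of $(x,u)$ by $\delta:=3y^2+3y'^2+2\gamma$. With $i=i(\theta)$, the chain rule gives
$$\partial_xf\ge\begin{pmatrix}a_i&0\\0&b_i\end{pmatrix}\begin{pmatrix}1&1\\\delta&1+\delta\end{pmatrix},\qquad\det\partial_xf\ge a_ib_i.\tag{6}$$
In particular, the system is cooperative.

**Lemma 5.** *For sufficiently large $\Gamma$, whenever $\delta\le4^N$ and $i=i(\theta)$,*
$$\max\{|x-P_i(s)|,\ |f(x,u)-P_i'(s)|\}\le2^{-N}\eta_0\sqrt\delta.$$

*Proof.* We have $y^2,y'^2,\gamma\le\delta\le4^N$, and
$$z_2=y'-y-y^3-\gamma y,\qquad z_1=y-z_2,\qquad\Psi_\gamma(z')=(y',\ y'-y+y'^3+\gamma y').$$
So $|z|$ and $|\Psi_\gamma(z')|$ are at most $(3+2\cdot4^N)\sqrt\delta$. Hence $|x-p|$ and $|f(x,u)-q|$ are $O(\sqrt\delta/\Gamma)$.

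By the definition of $\gamma$, the same bound holds for $|p-P(\theta,s)|$, $|q-P'(\theta,s)|$ and $|\theta-i|$. The maps $P,P'$ are Lipschitz on $[0,m]\times Q$. All implied constants can be computed and are independent of $\Gamma$, so the claim follows. ∎

### 5.3. The entropy of the system

**Lemma 6.** *The Jacobian $J$ of every trajectory of (5) of length $n$ satisfies $\max\{|J|_1,\det J\}\ge2^{hn}$.*

*Proof.* Let $i_t=i(\theta_t)$, and let $\delta_t$ be the defect at time $t$. Starting from $M_0=e_0=1$, define
$$g_t:=\max\{\delta_t,e_t\},\qquad M_{t+1}:=M_t\max\{a_{i_t},b_{i_t}g_t\},\qquad e_{t+1}:=\min\{1,b_{i_t}g_t/a_{i_t}\}.$$

Let $(X_t,Y_t)$ be the image of $(1,1)$ under the first $t$ derivatives. We claim that $\max\{X_t,Y_t\}\ge M_t$ and $Y_t\ge e_tM_t$. If this holds at time $t$, then (6) gives
$$X_{t+1}\ge a_{i_t}M_t,\qquad Y_{t+1}\ge b_{i_t}g_tM_t=e_{t+1}M_{t+1}.$$
The claim follows by induction, and so $|J|_1\ge M_n$.

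Call step $t$ *idle* if $i_t=0$, *verified* if $i_t\ne0$ and $g_t<1$, and *unverified* otherwise. Idle and unverified steps multiply $M_t$ by at least $2^N$. A verified step multiplies it by at least $2^{c_{i_t}-N}$. Since $b_i/a_i\ge2^N$ for $i\neq0$, an unverified step produces $e_{t+1}=1$.

Let $t_0,\dots,t_1$ be a maximal block of verified steps. As $e_{t_0}<1$, we have $t_0\ge1$, and step $t_0-1$ must be idle. For $t_0\le t<t_1$, we have $1>g_{t+1}\ge e_{t+1}$, which forces $g_{t+1}\ge2^Ng_t$. Likewise, $g_{t_0}\ge4^{-N}\delta_{t_0-1}$. Therefore
$$\sqrt{\delta_t}\le(2B)^{t-t_1}\quad(t_0\le t\le t_1),\qquad\sqrt{\delta_{t_0-1}}\le2^N(2B)^{t_0-t_1}.$$

Apply Lemma 5 to these steps. The idle step gives $|x_{t_0}-\xi^*|\le\eta_0(2B)^{t_0-t_1}$, and the verified steps give the remaining hypotheses of Lemma 4. The block thus costs at least $2h$ times its length.

Let $V$ be the total number of verified steps. Summing over the blocks, and using $a_ib_i\ge1$ for all $i$,
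$$\log\det J\ge2hV,\qquad\log|J|_1\ge N(n-2V)+2hV.$$
If $V\ge n/2$, the first bound is at least $hn$. If $V<n/2$, the second is at least $hn$, because $N\ge h$. ∎

*Proof (of Theorem 3).* Every nonnegative upper semicomputable $h$ is the infimum of a computable sequence of positive rationals, and each step leading to (5) is effective. Lemmas 2 and 6 give $h_{\rm inv}(Q)\ge h$.

For the reverse inequality, take a run from Lemma 3(b), and let $C_k$ be the cost of its first $k$ moves. Start at $\xi^*$, apply instruction $0$ for $k$ steps, and then follow the run for $k$ steps. At each step the current code equals $P_i(s)$ for some $s$, and we use the input $(P_i(s),P_i'(s),s,i)$.

This is an interior trajectory with $z=0$ and $\gamma=0$ throughout. Its one-step derivatives are
$$\begin{pmatrix}a_i&2a_i\\0&b_i\end{pmatrix}.$$
Its Jacobian $J$ is therefore upper triangular, with diagonal $(2^{C_k},1)$ and
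$$J_{12}=2\cdot2^{C_k}\sum_{t<2k}\ \prod_{j<t}\frac{b_{i_j}}{a_{i_j}}\le4k\,2^{C_k}.$$
Here each product is at most $1$, since the first $k$ ratios equal $4^{-N}$ and the others are at most $4^N$.

By (1), $\Lambda(J)\le(4k+2)2^{C_k}$. Lemma 1 with $n=2k$ and $k\to\infty$ gives $h_{\rm inv}(Q)\le h+\varepsilon/2$, and $\varepsilon$ is arbitrary. ∎

**Remark 1.** For $h\in[0,1]$, one can take $K=4$ and use a single machine that reads the program for $(q_j)$ from its initial tape. The number of instructions is then fixed, so the degree of $f$ is bounded independently of $h$.

## 6. Uncomputability: continuous-time case

The inputs in (5) enter nonlinearly. In this section, we obtain the same values with additive inputs and in continuous time, the original setting of [3]. Here $r_{\rm inv}(T)$ is the least number of measurable $U$-valued inputs needed to keep all points of $Q$ in $Q$ on $[0,T]$, and $h_{\rm inv}(Q)=\lim_T T^{-1}\log r_{\rm inv}(T)$.

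**Theorem 4.** *For every upper semicomputable $h\ge0$, there are a system $\dot x=g(x)+Eu$ and compact boxes $Q\subset\mathbb R^{19}$, $U\subset\mathbb R^{11}$ such that $Q$ is controlled invariant and $h_{\rm inv}(Q)=h$. Here $g$ is polynomial, $E$ is constant, and all coefficients and vertices are rational.*

The system will consist of a linear signal generator that drives a planar linear equation. Throughout, we use Section 5.1 with the upper semicomputable number $\beta=2h\ln2$.

### 6.1. The signal generator

Let $z=(\zeta_1,\zeta_2,\rho,\xi,s,\theta)$, with $\xi,s\in\mathbb R^2$, range over
$$W:=[-2,2]^3\times[0,1]^4\times[-1,m+1].$$
The generator is
$$\dot z=R(w-z),\qquad\dot w=R(u'-w),\qquad\dot r=(u''-r)/200,\tag{7}$$
with inputs $u'\in W$ and $u''\in[-1,2]$. The box $Q_0:=W\times W\times[-1,2]$ is forward invariant under all inputs.

A *reference signal* has $\zeta=(\cos t,\sin t)$ and $\rho=|\sin t|^{5/2}$. On each interval $[j\pi,(j+1)\pi]$, its component $(\xi,s,\theta)$ moves along a segment in $[1/B,1-1/B]^4\times[0,m]$ with the profile $(1-\cos(t-j\pi))/2$, and consecutive segments join.

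These signals are $C^1$, have uniformly bounded first and piecewise second derivatives, and stay in a compact subset of $\operatorname{int}W$. Fix an integer $R$ so large that all of them are produced by (7) within $Q_0$, with $w=z+\dot z/R$ and $u'=z+2\dot z/R+\ddot z/R^2\in W$.

A reference signal *executes* instruction $i$ during a period $[2\pi j,2\pi(j+1)]$ as follows. In the first half, $\theta=i$, $s$ is constant, and $\xi$ moves from $P_i(s)$ to $P_i'(s)$. In the second half, $\xi$ is constant and $(s,\theta)$ moves to the value needed next.

Put $g_\pm:=\rho^2\pm\zeta_2^5$. The defect $\delta$ is now the sum of the squares of all components of
$$\dot\zeta_1+\zeta_2,\quad\dot\zeta_2-\zeta_1,\quad|\zeta|_2^2-1,\quad\rho^4-\zeta_2^{10},\quad(1-r)(\xi-\xi^*),$$
$$g_+\Delta(\theta),\quad g_+\dot s,\quad g_+\big(2\xi-(1+\zeta_1)P(\theta,s)-(1-\zeta_1)P'(\theta,s)\big),\quad g_-\dot\xi.\tag{8}$$
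By (7), it is a polynomial in $(z,w,r)$. It vanishes while an instruction is executed, provided $r=1$ or the instruction is $0$.

Choose a rational polynomial $\ell$ with $\ell(i)=c_i/K$, and set
$$\chi:=\tfrac{128}{63}K\,g_+^2\,\ell(\theta)^2\ge0.$$
Since $\int_0^\pi\sin^{10}t\,dt=63\pi/256$, the integral of $\chi$ over an execution of instruction $i$ is $2\pi c_i$. Put $\lambda:=2\ln(2B)$.

**Lemma 7.** *There are constants $\delta_0,C_1>0$ with the following property. If a solution of (7) in $Q_0$ satisfies $r\le2/3$ on $[t',t'+7]$ and*
$$\delta(t)\le\delta_0e^{-\lambda(t''-t)}\qquad(t'\le t<t''),\tag{9}$$
*then $\int_{t'}^{t''}\chi\ge\beta(t''-t')-C_1$.*

*Proof.* We may assume $t''-t'\ge14$. For small $\delta_0$, we have $|\zeta|_2=1+O(\sqrt\delta)$, and the angular velocity of $\zeta$ is $1+O(\sqrt\delta)$.

Let $t_0<\dots<t_k$ be the times in $[t',t'']$ at which the angle is a multiple of $2\pi$. Consecutive times differ by between $6$ and $7$, and $t_0-t'$ and $t''-t_k$ are at most $7$.

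Put $\nu_j:=\delta_0^{1/12}(2B)^{j-k+1}$. By (9), every expression in (8) is bounded by $\nu_j^6$ on $[t_j,t_{j+1}]$. On this interval, therefore,
$$\zeta=(\cos(t-t_j),\sin(t-t_j))+O(\nu_j^6),\qquad\rho^2=|\zeta_2|^5+O(\nu_j^3),$$
and its length is $2\pi+O(\nu_j^6)$. The implied constants depend only on the machine and on $R$.

For $\nu_j\le t-t_j\le\pi-\nu_j$, we have $g_+\ge(\nu_j/2)^5$. So the three expressions multiplied by $g_+$ are $O(\nu_j)$ there. The zeros of $\Delta$ are simple, and $z$ has bounded speed. Hence, on $[t_j,t_j+\pi]$, we have $\theta=i_j+O(\nu_j)$ for one instruction $i_j$, and $s=s_j+O(\nu_j)$ with $s_j:=s(t_j)$. Moreover,
$$\xi(t_j)=P_{i_j}(s_j)+O(\nu_j),\qquad\xi(t_j+\pi)=P'_{i_j}(s_j)+O(\nu_j).$$

The same argument with $g_-$ gives $\xi(t_{j+1})=\xi(t_j+\pi)+O(\nu_j)$. Since $r(t_0)\le2/3$, also $\xi(t_0)=\xi^*+O(\nu_0)$.

For small $\delta_0$, Lemma 4 applies to the points $\xi(t_j)$ and gives $\sum_jc_{i_j}\ge\beta k$. Finally, $\int_{t_j}^{t_{j+1}}\chi\ge2\pi c_{i_j}-O(\nu_j)$, while $\sum_j\nu_j\le2$ and $t''-t'\le2\pi k+O(1)$. ∎

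### 6.2. The driven equation

Fix an integer $N\ge\beta$ with $2N\ge2\lambda+\max_W\chi$. Let $\psi(r):=3r^2-2r^3$. With a large integer $G$, define
$$(\alpha_1,\alpha_2):=(1-\psi)(N,-N)+\psi\,(\chi-N,N)+G\,r^2(1-r)^2(1,1).$$
On $[-1,2]$, we have $|\psi|\le5r^2$ and $|1-\psi|\le5(1-r)^2$. Thus, for large $G$,
$$(\alpha_1,\alpha_2)\ge(N,-N)\ \text{ if }r\le\tfrac23,\qquad(\alpha_1,\alpha_2)\ge(\chi-N,N)\ \text{ if }r\ge\tfrac13.\tag{10}$$
By increasing $G$, we can also make $\alpha_1$ as large as we wish for $r\in[\frac13,\frac23]$.

The full system consists of (7) and
$$\dot y=Ay+v,\qquad A:=\begin{pmatrix}\alpha_1&1\\\delta&\alpha_2\end{pmatrix},\qquad|v|\le\bar v.$$
Here $Q:=Q_0\times[-1,1]^2$, and $\bar v\ge1+\max_{Q_0}|A|_1$ is an integer.

Along a solution of (7), let $\Phi(t_2,t_1)$ be the transition matrix of $\dot y=Ay$. Its entries are nonnegative for $t_2\ge t_1$. Since $\alpha_1,\alpha_2\ge-N$, variation of constants gives
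$$\Phi_{ii}(t_2,t_1)\ge e^{\int_{t_1}^{t_2}\alpha_i},\qquad\Phi_{12}(t+1,t)\ge e^{-N},\qquad\Phi_{21}(t+1,t)\ge e^{-N}\!\int_t^{t+1}\!\delta.\tag{11}$$

**Lemma 8.** *For sufficiently large $G$, every solution of (7) in $Q_0$ with $r(0)=0$ satisfies $\max\{\Phi_{11}(T,0),\det\Phi(T,0)\}\ge e^{\beta T/2}$ for all $T>0$.*

*Proof.* A *work interval* is a component $I=(t_-,t_+)$ of $\{t\in(0,T):r(t)>1/3\}$ on which $r$ exceeds $2/3$ somewhere. We have $r(t_-)=1/3$ and $|\dot r|\le3/200$. So $|I|>22$, and $r\in[\frac13,\frac23]$ on $[t_-,t_-+22]$.

Put $t'=t_-+1$. Let $t''\in[t',t_+]$ be maximal such that (9) holds, and set $V_I=t''-t'$. We claim that
$$\ln\Phi_{11}(t_+,t')\ge\int_{t'}^{t''}(\chi-N)+N(t_+-t'')-C_2,\tag{12}$$
with a constant $C_2\ge4N$ independent of $G$.

If $t''\ge t_+-2$, this follows from (10) and (11). Otherwise, maximality and continuity yield $\hat t\in[t',t'']$ with $\delta(\hat t)\ge\delta_0e^{-\lambda(t''-\hat t)}$. If $L$ bounds $\delta$ and $|\dot\delta|$ along all solutions in $Q_0$, then $\int_{\hat t}^{\hat t+1}\delta\ge\delta(\hat t)^2/(2L)$. Now
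$$\Phi_{11}(t_+,t')\ge\Phi_{12}(t_+,t_+-1)\,\Phi_{22}(t_+-1,\hat t+1)\,\Phi_{21}(\hat t+1,\hat t)\,\Phi_{11}(\hat t,t').$$
By (10) and (11), the logarithm of the right side is at least
$$\int_{t'}^{\hat t}(\chi-N)-2\lambda(t''-\hat t)+N(t_+-\hat t)-C_2.$$
This implies (12), because $2N\ge2\lambda+\max\chi$.

Choose $G$ so that $\alpha_1\ge C_1+C_2+N$ for $r\in[\frac13,\frac23]$, and in particular on $[t_-,t']$. Lemma 7, (10) and (12) then give
$$\ln\Phi_{11}(t_+,t_-)\ge N(|I|-2V_I)+\beta V_I,\qquad\int_I(\alpha_1+\alpha_2)\ge\beta V_I.$$

Outside the work intervals, $\alpha_1\ge N$ and $\alpha_1+\alpha_2\ge0$. With $V=\sum_IV_I$, we obtain
$$\ln\Phi_{11}(T,0)\ge N(T-2V)+\beta V,\qquad\ln\det\Phi(T,0)\ge\beta V.$$
One of these is at least $\beta T/2$, as in Lemma 6. ∎

*Proof (of Theorem 4).* Fix an initial generator state with $r(0)=0$. For a given input, the map $y(0)\mapsto y(T)$ is affine with linear part $\Phi(T,0)$. The set of points of $[-1,1]^2$ that it maps into $[-1,1]^2$ has area at most $4/\det\Phi$. By Fubini's theorem, this area is also at most $4/\Phi_{11}$. Lemma 8 gives $r_{\rm inv}(T)\ge e^{\beta T/2}=2^{hT}$.

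For the upper bound, take a run from Lemma 3(b), with partial costs $C_k$. Form a periodic solution of (7) from a reference signal with four stages:

1. Execute instruction $0$ for $k$ periods with $r=0$.
2. Continue for $100$ periods while $r$ rises linearly to $1$.
3. Execute the first $k$ moves of the run with $r=1$.
4. In $100$ periods, return $z$ to its initial value while $r$ falls linearly to $0$.

Its period is $T_k=4\pi k+400\pi$. In the first three stages $\delta=0$, so their transition matrix is upper triangular. Its diagonal entries are $e^{2\pi C_k+O(1)}$ and $e^{O(1)}$. Its upper right entry is the first diagonal entry times $\int\exp\big(\int_0^t(\alpha_2-\alpha_1)\big)dt=O(k)$. The last stage contributes a bounded matrix. Hence $J:=\Phi(T_k,0)$ satisfies
$$\Lambda(J)\le O(k)\,e^{2\pi C_k}.\tag{13}$$

Apply this periodic input to the generator, whatever its initial state. The generator stays in $Q_0$, and $A(t)$ converges to the periodic matrix $\bar A(t)$ of the reference solution, uniformly in the initial state. Choose a small $\varepsilon_1>0$ and then a large multiple $T_0$ of $T_k$.

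For each initial state in $Q$, an admissible $v$ produces $y(t)=\max\{1-t,0\}\,y(0)$. This shows controlled invariance. The same $v$ keeps nearby initial states of $Q$ in $Q$ on $[0,T_0]$: coordinates of $y$ near $\pm1$ initially move inward, and afterwards the nominal solution lies in the open square. By compactness, finitely many inputs bring all of $Q$ to $\{|y|_2\le\varepsilon_1\}$ at time $T_0$.

At the start of each later period, use (C) to select one of at most $100\Lambda(J)$ points $p$ with $|p|_2\le\varepsilon_1$ and $|J(y-p)|_2\le\varepsilon_1/2$. Apply the input that steers $p$ to $0$ as above for the matrix $\bar A$.

For $\bar A$, the state at the end of the period would be $J(y-p)$. For large $T_0$, the actual state differs from this by at most $\varepsilon_1/2$, so the procedure can be repeated. During the period, $|y|=O(\varepsilon_1)$, so $y$ stays in the square if $\varepsilon_1$ is small.

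Thus $h_{\rm inv}(Q)\le T_k^{-1}\log(100\Lambda(J))$. By (13), letting $k\to\infty$ gives $h_{\rm inv}(Q)\le(\beta+\varepsilon)/(2\ln2)$. As $\varepsilon$ is arbitrary, $h_{\rm inv}(Q)\le h$. ∎

## 7. Examples and the quality of numerical bounds

Fix an effective enumeration of programs $e=1,2,\dots$

**Example 1.** Let $M\in\mathbb N$. Put $q_j=M/j$ if program $e$ halts within $j$ steps, and $q_j=M$ otherwise. Theorem 3 effectively produces a regular planar system $\Sigma_e$. Its IE is $0$ if $e$ halts and $M$ if it does not.

**Example 2.** The sum of $4^{-e}$ over all programs $e$ that do not halt is upper semicomputable but not computable. It is the IE of a regular planar system, and also of a continuous-time system as in Theorem 4.

**Corollary 1.** *Let $M\in\mathbb N$. The following hold in the class of regular cooperative planar systems.*

*(a) No algorithm distinguishes $h_{\rm inv}(Q)=0$ from $h_{\rm inv}(Q)=M$.*

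*(b) Every algorithm that always halts with a valid rational upper bound returns at least $M$ on some system with IE $0$.*

*(c) Every algorithm that enumerates valid rational lower bounds fails to output any positive number on some system with IE $M$.*

*(d) There is a system for which no computable sequence $\varepsilon_k\to0$ satisfies $H_k-h_{\rm inv}(Q)\le\varepsilon_k$ for all large $k$.*

*Proof.* An algorithm violating (a) or (b), applied to $\Sigma_e$, would decide the halting problem. One violating (c) would allow us to enumerate the programs that do not halt. A sequence as in (d), for the planar system of Example 2, would make its IE computable. ∎

**Remark 2.** The IE of uncertain systems agrees with $h_{\rm inv}$ when the dynamics are single-valued [7, Thm. 4]. So (a)–(c) also apply to any class of uncertain systems that contains these examples. They make no claim about classes in which a disturbance of positive size is required.

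## 8. Conclusion and future work

For regular systems, optimized finite abstractions approximate the invariance entropy from above, and already in the plane no general algorithm approximates it from below. Two-sided approximation is possible for scalar systems and for strictly cooperative planar ones, so additional structure of some kind is necessary for convergent lower bounds.

Several questions remain. Theorem 1 optimizes over all partitions on a grid and does not analyze the decision-tree heuristic used in [1]. Condition (R3) excludes small input ranges, such as that of the Hénon example in [1]. We do not know whether uncomputability occurs for planar systems of the form $x_{t+1}=g(x_t)+u_t$, or what the least dimension in Theorem 4 is.
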